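# How Many Forward Passes Does Deterministic Fractional $\ell_p$ Smoothing Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable-$\Lambda$ smoothing (Levine and Feizi, 2022) makes any classifier $1/\alpha$-Lipschitz in the $\ell_p^p$ metric, for $0<p<1$. Its deterministic form requires inputs with $q$ quantization steps, and uses a sampling budget chosen with an integer program. We determine what this derandomization must cost. In dimension $d$, a weighted average that is exactly Lipschitz and approximates the randomized classifier needs $\Theta(\min\{d,\alpha q^p\})$ forward passes. The upper bound comes from a sampler that is Lipschitz for every seed, is unbiased, and has at most four times the variance of independent sampling. It also yields deterministic certificates for unquantized inputs. When $d\ge(\alpha q^p)^{2+\gamma}$, we show that $\Omega(\alpha q^p)$ passes are necessary for *any* black-box method of turning this noise into deterministic certificates, even an adaptive one. Finally, we improve the error bound in Levine and Feizi's budget problem with $B$ samples from $O(q^2/B)$ to $O(\log q/B)$, and show that the logarithm is necessary.

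## 1 Introduction

A certifiably robust classifier returns, with each prediction, a radius within which no adversarial perturbation can change that prediction. Randomized smoothing (Cohen et al., 2019) provides such certificates for large models by averaging a "base classifier" over noise. However, the average is estimated by sampling, so each certificate has some probability of being wrong.

Levine and Feizi (2021) removed this failure probability for $\ell_1$ attacks. Their noise cuts the range of each coordinate into bins, and reveals only which bin contains the input. Levine and Feizi (2022) then covered the metrics $\ell_p^p(x,y)=\sum_i|x_i-y_i|^p$ by making the bin width $\Lambda$ random. In both works, the final classifier is an exact average over $B$ forward passes.

The values of $B$ in these works follow an odd pattern. For Lipschitz constant $1/\alpha$, the $\ell_1$ method uses $\alpha q$ passes, and the $\ell_0$ limit uses $\alpha$. The intermediate values $p=1/2$ and $p=1/3$ use $1000\alpha$ passes at $q=255$, which is more than either endpoint. Unquantized inputs are not covered at all.

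In this work, we ask how many passes are really needed. The answer is governed by
$$K:=\alpha q^p,$$
which is the number of coordinates that an attacker with $\ell_p^p$ budget $\alpha$ can move by one quantization step. In summary:

- $O(K)$ passes suffice, with no logarithmic factors (Theorem 2). The lists searched by Levine and Feizi's integer program need $\Omega(\alpha q)$ passes.
- $O(d)$ passes suffice for every $q$, including real-valued inputs (Theorem 3).
- Every weighted average needs $\Omega(\min\{K,d\})$ passes (Theorem 4). In high dimension, every deterministic certifier needs $\Omega(K)$ (Theorem 5).
- Explicit lists achieve the optimal order of error in the original budget problem (Theorem 6). For 8-bit images and $p=1/2$, they meet the original tolerance with $250\alpha$ passes.

## 2 Related Works

The closest works are Levine and Feizi (2021, 2022). Voráček and Hein (2023) improve $\ell_1$ smoothing certificates by using box constraints. Grids of random width also appear in the random binning features of Rahimi and Recht (2007). We know of no published lower bound for derandomizing this noise. A natural baseline is to draw partitions independently and apply a Chernoff bound to every pair of levels in every coordinate. If a fraction $\varepsilon$ of the radius may be lost, this takes $O(K\log(dq)/\varepsilon^2)$ passes, compared with our $O(K/\varepsilon)$.

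Local Lipschitz filters (Jha and Raskhodnikova, 2013; Lange et al., 2023) also enforce Lipschitzness by black-box queries. They must reproduce every function that is already Lipschitz, which is a different and far more expensive task.

We borrow several techniques:

- Lemma 1 is a second-moment form of the sub-isotropic rounding of Bansal and Garg (2017) and Bansal (2019), which builds on Beck and Fiala (1981).
- Our variance calculation follows the analysis of Latin hypercube sampling (Owen, 1997).
- Section 5 uses the shared threshold of the Lovász (1983) extension.
- Theorem 5 uses entropy compression, in the spirit of Moser and Tardos (2010).
- Theorem 6 uses the van der Corput sequence, rank functions of nested matroids, and Halász's (1981) proof of Schmidt's (1972) discrepancy bound.

Maga (2026) recently proved a logarithmic bound on two-sided discrepancy for every planar measure. Certificates require one-sided error, which Theorem 6 provides directly.

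## 3 Notation and Preliminaries

Fix $p\in(0,1)$ and $\alpha\ge2$, and let $g(z)=z^p/\alpha$. We write $c_p,C_p$ for positive constants that depend only on $p$. Let $X=\{0,1/q,\dots,1\}$, or $X=[0,1]$ if $q=\infty$. A *bin* is an interval of $X$, and a *box* is a product of $d$ bins. A base classifier (one logit) is a measurable function $f$ from boxes to $[0,1]$.

We use the following form of Theorems 2 and 3 of Levine and Feizi (2022).

**Theorem 1 (Levine and Feizi, 2022).** *For $\varepsilon\in[0,1/2]$, Variable-$\Lambda$ smoothing defines a random partition $\Pi$ of $X$ into bins, with*
$$\Pr[\Pi\text{ separates }a\text{ and }b]=(1-\varepsilon)\,g(|a-b|).\tag{1}$$
*Let $o(x)$ be the box that contains $x\in X^d$ under $d$ independent copies of $\Pi$. Then $P_f(x):=\mathbb E f(o(x))$ is $(1-\varepsilon)/\alpha$-Lipschitz with respect to $\ell_p^p$.*

We will certify the Lipschitz constant $1/\alpha$, so $\varepsilon$ is the fraction of the $\ell_p^p$ radius given up in derandomization. Independent coordinates are the natural target, since each pass of the original method has independent coordinates when its cyclic offsets are drawn at random.

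**Definition 1 (Derandomization).** A *$B$-pass derandomization with error $\eta$* draws a seed once. The seed assigns to each $x\in X^d$ a probability vector $w(x)$ on boxes, with at most $B$ nonzero entries. Writing $A_f(x)=\sum_o w_o(x)f(o)$, we require:

1. For every seed and every $f$, the function $A_f$ is $1/\alpha$-Lipschitz with respect to $\ell_p^p$.
2. For every $f$ and $x$, we have $\mathbb E|A_f(x)-P_f(x)|\le\eta$.

Note that the certificates remain exact even if the attacker knows the seed.

For nonzero $h\in X$, the *grid of step $h$* is $\Gamma=\{0,h,\dots,nh\}$, where $n=\lfloor1/h\rfloor$. We set $\kappa=1/g(h)$. In particular, $h=1/q$ gives $\Gamma=X$ and $\kappa=K$. Two points of $\Gamma^d$ are *neighbors* if they differ by $h$ in one coordinate and agree elsewhere. All proofs are in Appendix A.

## 4 Proposed Method

The base classifier never sees the partition $\Pi$. It sees only the bin that contains the input. We can therefore sample individual bins, and assemble them into partitions afterwards. The assembled partitions need not be evenly spaced.

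In each coordinate, we proceed as follows:

1. Compute the expected number of occurrences of each bin among $B$ copies of $\Pi$.
2. Round these numbers to integers, without bias and with low discrepancy.
3. Pack the resulting bins into $B$ partitions, reporting "no information" in the gaps.
4. Shuffle the partitions.

For two levels $z$ steps apart, the rounding error is polylogarithmic in $z$, while the available slack grows like $z^p$. The required budget is therefore set by the smallest distances.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$, and let $\Gamma$ be a grid. Suppose that*
$$\varepsilon B\,g(zh)\ge16(\log_2z+3)^6\qquad\text{for }z=1,\dots,n,\tag{2}$$
*which holds whenever $B\ge C_p\kappa/\varepsilon$. Then there are random maps $\varphi_1,\dots,\varphi_B$ from $\Gamma^d$ to boxes such that:*

*(a) For every seed and all $x,y\in\Gamma^d$,*
$$\#\{j:\varphi_j(x)\ne\varphi_j(y)\}\le B\sum_i g(|x_i-y_i|).$$

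*(b) Each $\varphi_j(x)$ has the same distribution as $o(x)$.*

*(c) For every $f$ and $x$, the average $\frac1B\sum_jf(\varphi_j(x))$ has variance at most $\frac4B\operatorname{Var}f(o(x))\le\frac1B$.*

Taking $\Gamma=X$ gives a $B$-pass derandomization with error $B^{-1/2}$. By part (b), a base classifier trained on the randomized noise needs no retraining. The proof uses only (1), (2) and $g(1)\le1/2$, so it also covers other elementwise-concave metrics.

The factor $1/\varepsilon$ cannot be improved in a statement of this form. Applied to two neighbors, parts (a) and (b) force $(1-\varepsilon)B/\kappa\le\lfloor B/\kappa\rfloor$. This fails whenever $B<\kappa/(2\varepsilon)$ and $B/\kappa$ has fractional part at least $1/2$.

## 5 Removing Quantization

If $q$ is very large, we would like to use a coarser grid. Simply rounding the input would destroy the Lipschitz property. Instead, we round all coordinates with one shared threshold $U$, uniform on $[0,1)$:
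$$r_U(x)_i=h\min\{n,\lfloor x_i/h+U\rfloor\},\qquad A_f(x)=\mathbb E_U\frac1B\sum_j f\big(\varphi_j(r_U(x))\big).\tag{3}$$
The expectation over $U$ is a finite sum, which we compute exactly. It involves up to $d+1$ rounded inputs, but these share most of their boxes.

**Theorem 3.** *Let $\varepsilon\in(0,1/2]$, and let $q$ be finite or infinite.*

*(a) With the maps of Theorem 2, Equation (3) is a derandomization with at most $B(1+d/\kappa)$ passes and error $B^{-1/2}+d/\kappa$.*

*(b) If $d\ge\alpha$ and $0<\eta<1$, there is a derandomization with error $\eta$ whose number of passes is at most*
$$C_p\left(\frac{\min\{K,d/\eta\}}{\varepsilon}+\frac1{\eta^2}\right).$$

## 6 Lower Bounds

In high dimension, a typical box can be left by a single step in many different directions. If the box has large weight at $x$, then the Lipschitz property forces it to keep some weight at all of these neighbors. There is not enough total weight for this to happen often. To state the bounds, let
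$$D:=(2-2^p)\,d/40.$$

**Theorem 4.** *Let $\varepsilon\in[0,1/2]$ and $D\ge\alpha$. Every $B$-pass derandomization with error at most $1/10$ has*
$$B\ge0.7\min\{K,D/2\}.$$

**Corollary 1.** *Fix $p$, $\varepsilon\in(0,1/2]$ and $\eta\in(0,1/10]$. For all $q$, $\alpha$ and $d$ with $D\ge\alpha$, the least possible number of passes is $\Theta(\min\{d,\alpha q^p\})$.*

Some assumption like $D\ge\alpha$ is needed. If $d\ll\alpha$, the noise usually erases the whole input, and one pass is enough. For ImageNet with $d=150{,}528$, $p=1/2$ and $\alpha=18$, the theorem gives $B>200$.

One might hope to do better by choosing queries adaptively, by combining them nonlinearly, or by giving up Lipschitzness and asking only for valid certificates. The next definition allows all three.

**Definition 2 (Deterministic certifier).** A *$B$-pass certifier with radius $r$* draws a seed once. On input $x$, it makes at most $B$ adaptive queries to a $\{0,1\}$-valued base classifier $f$, and outputs a label and a radius. We require:

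1. For every seed, $f$ and $x$, all inputs whose $\ell_p^p$ distance from $x$ is less than the reported radius receive the same label as $x$.
2. If $\Pr[f(o(x))=c]\ge0.9$, then with probability at least $3/4$ over the seed, the label is $c$ and the radius is at least $r$.

**Theorem 5.** *Let $q<\infty$, $\varepsilon\in[0,1/2]$ and $T=\lfloor rq^p\rfloor\ge1$. Every $B$-pass certifier with radius $r$ has*
$$B\ \ge\ T\cdot\frac{\log\big(D/(KT)\big)}{\log(2d)}.$$

As $d\to\infty$, the fraction tends to $1$. Thus the defender must pay one forward pass for each quantization step that the attacker can afford.

Conversely, we can threshold the average in Theorem 2 at $1/2$ and report the radius $\alpha|A_f(x)-1/2|$. By Chebyshev's inequality, this is a certifier with radius $\alpha/5$. For fixed $p$, $\varepsilon>0$ and $\gamma>0$, that radius therefore costs $\Theta(K)$ passes whenever $d\ge K^{2+\gamma}$.

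## 7 Explicit Lists for the Budget Problem

We now return to the design problem in Appendix C of Levine and Feizi (2022). In this section, $q$ is finite and the levels are numbered $0,\dots,q$. Let
$$N=B/\alpha,\qquad G(z)=Bg(z/q)=N(z/q)^p.$$
For a list of $B$ partitions into bins, let $S(x,y)$ be the number of partitions that separate the levels $x\le y$. The list is *sound* if $S(x,y)\le G(y-x)$ for all $x\le y$. Cyclic shifts of a sound list give a $1/\alpha$-Lipschitz classifier, by the union bound. The goal is to minimize the *deficit* $\max_{x\le y}[G(y-x)-S(x,y)]$, which is $B$ times the error in split probability. Levine and Feizi bound the deficit by $(q^2+q)/2$.

Their lists contain all $j$ offsets of each width $j$ that is used, and this restriction is costly. If $j$ is the largest finite width, then
$$j\le S(0,q)=S(0,j)\le G(j)\le N.$$
So even $S(0,q)\ge G(q)/2$ requires $B\ge2^{-1/p}\alpha q$. Uneven bins avoid this obstacle.

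**Theorem 6.**

*(a) If $B\ge C_pK$, there is an explicit sound list with deficit at most $4\log_2q+5$.*

*(b) If $K\le B\le\alpha q^{3/2}$ and $q\ge C_p$, every sound list has deficit at least $c_p\log q$.*

*(c) For $q=255$, $p=1/2$ and integer $\alpha$, there is a sound list with $B=250\alpha$ and deficit at most $0.02N$.*

The tolerance in part (c) is the one that Levine and Feizi meet with $B=1000\alpha$.

## 8 Limitations

This work is theoretical, and we report no experiments. The constant in Theorem 2 is too large to give a saving at $q=255$, and that method stores a separate table for each coordinate. The lists of Theorem 6 are small. However, like the original lists, they only approximate the noise, and we do not claim that they meet the second condition of Definition 1.

Our lower bounds concern black-box use of Variable-$\Lambda$ noise. They do not exclude cheaper defenses based on other noise. When $d$ is below roughly $K^2$, we determine the cost only for weighted averages, and not for general certifiers.

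## 9 Conclusion

We have shown that derandomizing fractional smoothing takes $\Theta(\min\{d,\alpha q^p\})$ forward passes. This interpolates between the known budgets for $\ell_0$ and $\ell_1$, and it remains finite without quantization. It is open whether an unbiased sampler can match the small constants of the explicit lists.

## A Proofs

### A.1 Two Lemmas

For a vector $v$ and an index set $C$, we write $v(C)=\sum_{i\in C}v_i$.

**Lemma 1.** *Let $v$ be a nonnegative vector. Suppose that finitely many index sets $C$ are given, with thresholds $\tau_C>0$ such that $\sum_{C\ni i}1/\tau_C\le1/2$ for every $i$. Then there is a random nonnegative integer vector $Y$ with $\mathbb EY=v$ and $\operatorname{Cov}Y\preceq2\operatorname{diag}(v)$, which always satisfies $|Y(C)-v(C)|\le\tau_C$ for every $C$.*

*Proof.* We run a martingale from $v$ inside the cube $\prod_i[\lfloor v_i\rfloor,\lceil v_i\rceil]$. Call an index *alive* if its current value is not an integer, and suppose that $a\ge1$ indices are alive. Call $C$ *active* if it has more than $\tau_C$ alive indices. The number of active sets is at most
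$$\sum_{i\text{ alive}}\ \sum_{C\ni i}1/\tau_C\le a/2.$$
Let $L\subseteq\mathbb R^a$ be the space of vectors on the alive indices that sum to zero on every active set. Then $\dim L\ge a/2$.

We claim that some $\Sigma\succeq0$, with trace $1$ and range in $L$, satisfies $\Sigma\preceq2\operatorname{diag}\Sigma$. Let $M\succ0$ and $J=\operatorname{diag}M$. The matrix $J^{-1/2}MJ^{-1/2}$ has trace $a$, so fewer than $a/2$ of its eigenvalues exceed $2$. Hence $u^\top Mu\le2u^\top Ju$ on a subspace of dimension greater than $a/2$. This subspace contains a unit vector $u\in L$, and
$$\langle M,\,2\operatorname{diag}(uu^\top)-uu^\top\rangle\ge0.$$
By compactness, such a $u$ exists for every $M\succeq0$. The claim follows by applying the minimax theorem to $\langle M,2\operatorname{diag}\Sigma-\Sigma\rangle$, with $M$ ranging over positive semidefinite matrices of trace $1$.

Write $\Sigma=\sum_j\lambda_ju_ju_j^\top$, with $\lambda_j>0$ and unit vectors $u_j\in L$. Let $s_j^+,s_j^->0$ be the longest steps along $u_j$ and $-u_j$ that stay in the cube. Choose $j$ with probability proportional to $\lambda_j/(s_j^+s_j^-)$. Then move by $s_j^+u_j$ with probability $s_j^-/(s_j^++s_j^-)$, and by $-s_j^-u_j$ otherwise. This increment has mean zero and covariance proportional to $\Sigma$, and it makes one more entry an integer.

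The process therefore ends at an integer vector $Y$ with mean $v$. Summing the covariances of the increments gives
$$\operatorname{Cov}Y\preceq2\operatorname{diag}(\operatorname{Var}Y_i)\preceq2\operatorname{diag}(v).$$
The sum over $C$ is constant while $C$ is active. Afterwards, at most $\tau_C$ of its entries change, each by less than $1$. ∎

**Lemma 2.** *A multiset of intervals that covers each point of $\{0,\dots,n\}$ exactly $B$ times can be split into $B$ partitions.*

*Proof.* For each $t<n$, as many intervals end at $t$ as begin at $t+1$. Match them, and follow the $B$ chains that start at $0$. ∎

### A.2 Proof of Theorem 2

Identify $\Gamma$ with $\{0,\dots,n\}$. For an interval $I\subseteq\Gamma$, let $V(I)$ be the probability that $I$ is the intersection of $\Gamma$ with a bin of $\Pi$. Call $I$ *proper* if $I\ne\Gamma$. For $x\le t\le y$ with $z=y-x\ge1$, define
$$R(x,t,y)=\{I:\ t\in I,\ [x,y]\not\subseteq I\}.$$
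The bin of $t$ fails to contain $[x,y]$ exactly when $x$ and $y$ are separated. So by (1),
$$V(R(x,t,y))=(1-\varepsilon)g(zh).\tag{4}$$

**Rounding.** We apply Lemma 1 to $v_I=BV(I)$, indexed by the proper intervals. For $1\le k\le\lceil\log_2n\rceil+1$, a *$k$-window* is a set of $2^k$ consecutive integers that starts at a multiple of $2^{k-1}$. Its *dyadic subintervals* are the window itself and the intervals obtained from it by repeated halving.

For each $k$-window $W$ and each pair $J,J'$ of its dyadic subintervals, we use the set
$$\{I:\ I\text{ has an endpoint in }W,\ \min(I\cap W)\in J,\ \max(I\cap W)\in J'\},$$
with threshold $\tau_k=8k(k+1)^3$. An interval has an endpoint in at most four $k$-windows, and lies in $(k+1)^2$ sets for each of them. The lemma applies, because
$$\sum_{k\ge1}\frac{4(k+1)^2}{\tau_k}=\frac12.$$

Now fix $x,t,y$, and let $k=\lceil\log_2z\rceil+1$. Some $k$-window $W$ contains $[x,y]$, and every member of $R(x,t,y)$ has an endpoint in $W$. Among intervals with an endpoint in $W$, write $I\cap W=[a,b]$. Then $R(x,t,y)$ is the set $\{a\le t,\ b\ge t\}$ minus its subset $\{a\le x,\ b\ge y\}$.

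A prefix or suffix of $W$ is a disjoint union of at most $k$ dyadic subintervals. The rounding error on $R(x,t,y)$ is therefore at most $2k^2\tau_k\le16(\log_2z+3)^6$. By (2) and (4), we always have
$$Y(R(x,t,y))\le Bg(zh).\tag{5}$$

**Packing.** Take $Y_I$ copies of each proper interval $I$. The number of copies that contain $t$ is $\lambda(t):=Y(R(0,t,n))$, which is at most $B$ by (5). For each $s=1,\dots,B$, add the maximal intervals of $\{t:\lambda(t)\le B-s\}$ as *fillers*. Every point is now covered exactly $B$ times, so Lemma 2 gives $B$ partitions. Put them in uniformly random order. Let $\psi_j(t)$ be the interval of the $j$th partition that contains $t$, except that $\psi_j(t)=\Gamma$ if this interval is a filler.

Do this independently in each coordinate. Finally, for each coordinate, each $j$, and each $I$ with $V(I)>0$, independently draw a bin of $\Pi$ conditioned on its intersection with $\Gamma$ being $I$. The $i$th factor of $\varphi_j(x)$ is the bin drawn for $I=\psi_j(x_i)$.

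**Part (a).** Consider one coordinate, and levels $x<y$. The number of fillers that contain $[x,y]$ is $B-\max_{x\le t\le y}\lambda(t)$. So the number of partitions that separate $x$ and $y$ is
$$\max_{x\le t\le y}\lambda(t)-\sum_{I\supseteq[x,y]}Y_I=\max_{x\le t\le y}Y(R(x,t,y))\le Bg(zh).$$
The other partitions report the same bin for $x$ and $y$. Summing over coordinates proves (a).

**Part (b).** For proper $I\ni t$, we have $\Pr[\psi_j(t)=I]=\mathbb EY_I/B=V(I)$. The remaining probability goes to $\Gamma$. The final draw therefore has the distribution of the bin of $t$ in $\Pi$. Since the coordinates are independent, (b) follows.

**Part (c).** Fix a coordinate $i$, and let $Z_j=\psi_j(x_i)$. These variables are exchangeable, with a common law $\mu$ that satisfies $\mu(\Gamma)\ge1-g(1)\ge1/2$.

Let $u\in L^2(\mu)$ have mean zero. Then $\mu(\Gamma)u(\Gamma)=\langle u,\mathbf 1_{\{\Gamma\}}-\mu(\Gamma)\rangle$, so the Cauchy–Schwarz inequality gives $u(\Gamma)^2\le\|u\|^2$. The average
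$$\bar u:=\frac1B\sum_ju(Z_j)=u(\Gamma)+\frac1B\sum_{\text{proper }I\ni x_i}Y_I\,\big(u(I)-u(\Gamma)\big)$$
has mean zero. By the covariance bound of Lemma 1,
$$\mathbb E\bar u^2\le\frac2B\|u-u(\Gamma)\|^2=\frac2B\big(\|u\|^2+u(\Gamma)^2\big)\le\frac4B\|u\|^2.$$
Exchangeability gives $B\,\mathbb E\bar u^2=\|u\|^2+(B-1)\,\mathbb E[u(Z_1)u(Z_2)]$. Hence
$$|\mathbb E[u(Z_1)u(Z_2)]|\le\frac3{B-1}\|u\|^2.$$

The self-adjoint operator $u\mapsto\mathbb E[u(Z_2)\mid Z_1]$ thus fixes constants, and has norm at most $3/(B-1)\le1$ on mean-zero functions. Eigenvalues multiply under tensor products, so the tensor product of these operators over all coordinates has the same two properties.

Apply this to the conditional mean of $f(\varphi_j(x))$ given the intervals $\psi_j(x_1),\dots,\psi_j(x_d)$. This conditional mean has variance at most $\sigma^2:=\operatorname{Var}f(o(x))$. The final draws for different passes are independent, so two distinct passes have covariance at most $3\sigma^2/(B-1)$. The average over all passes therefore has variance at most $4\sigma^2/B$, and $\sigma^2\le1/4$. ∎

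### A.3 Proof of Theorem 3

**Part (a).** The map $a\mapsto\lfloor a+U\rfloor$ is monotone and has mean $a$. Therefore $\mathbb E_U|r_U(x)_i-r_U(y)_i|\le|x_i-y_i|$. By Theorem 2(a) and the concavity of $g$,
$$|A_f(x)-A_f(y)|\le\sum_i\mathbb E_U\,g\big(|r_U(x)_i-r_U(y)_i|\big)\le\sum_ig(|x_i-y_i|).$$

As $U$ increases, each coordinate of $r_U(x)$ moves at most once, by one grid step. All the rounded inputs thus lie on a path of at most $d$ steps between neighbors. Each step changes at most $B/\kappa$ boxes, so at most $B(1+d/\kappa)$ distinct boxes occur.

Finally, $|r_U(x)_i-x_i|\le h$, so Theorem 1 gives $|P_f(r_U(x))-P_f(x)|\le d/\kappa$. For each $U$, parts (b) and (c) of Theorem 2 bound the remaining expected error by $B^{-1/2}$.

**Part (b).** If $K\le2d/\eta$, use Theorem 2 with $\Gamma=X$ and $B=\lceil C_pK/\varepsilon+\eta^{-2}\rceil$.

Otherwise, take the largest $h\in X$ with $\kappa\ge2d/\eta$. Since $\alpha\le d$, we have $h<1$. Maximality then gives $\kappa\le4d/\eta$, because $h+1/q\le2h$. Apply part (a) with $B=\lceil C_p\kappa/\varepsilon+4\eta^{-2}\rceil$. ∎

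### A.4 Proof of Theorem 4

Fix a grid $\Gamma$, and let $m=10D/\kappa$. A coordinate of a box is *pinned* if its bin contains exactly one point of $\Gamma$. A box is *thin* if it has at least $m$ pinned coordinates. For $y\in\Gamma^d$, let $f_y$ be the indicator function of the thin boxes that contain $y$.

**Lemma 3.** *If $m\ge10$, then $P_{f_y}(y)\ge0.9$.*

*Proof.* If $y_i$ is an interior point of $\Gamma$, then by (1) and inclusion–exclusion, coordinate $i$ of $o(y)$ is pinned with probability
$$(1-\varepsilon)\big(2g(h)-g(2h)\big)\ge\frac{2-2^p}{2\kappa}.$$
At an endpoint of $\Gamma$, the probability is $(1-\varepsilon)g(h)$, which is larger. The coordinates are independent, and the expected number of pinned ones is at least $2m$. By the Chernoff bound, fewer than $m$ are pinned with probability at most $e^{-m/4}<0.1$. ∎

To prove the theorem, choose the smallest nonzero $h\in X$ with $\kappa\le D$. This is possible because $\alpha\le D$. Then $m\ge10$. Also $\kappa\ge\min\{K,D/2\}$: either $h=1/q$, or minimality shows that the step $h/2$ would give $\kappa>D$.

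By Lemma 3 and the error bound, $\mathbb EA_{f_y}(y)\ge0.8$ for every $y$. Fix a seed for which the average of $A_{f_y}(y)$ over $y\in\Gamma^d$ is at least $0.8$. We use three facts.

1. If $y$ and $z$ are neighbors, then $w_o(z)\ge w_o(y)-1/\kappa$. This is the Lipschitz property for the indicator of the single box $o$.
2. If a thin box $o$ contains $y$, then at least $m$ neighbors of $y$ lie outside $o$.
3. If $z\notin o$, then at most one neighbor of $z$ lies in $o$. Indeed, some $z_i$ is outside its bin, and the neighbor must move that coordinate toward the bin.

By the third fact, the following sum counts each pair $(z,o)$ at most once:
$$|\Gamma|^d=\sum_{z,o}w_o(z)\ \ge\ \sum_y\ \sum_{\text{thin }o\ni y}m\,\big(w_o(y)-1/\kappa\big)_+\ \ge\ m\,|\Gamma|^d\,(0.8-B/\kappa).$$
Thus $B\ge(0.8-1/m)\kappa\ge0.7\kappa$. ∎

Corollary 1 follows from this and Theorem 3(b).

### A.5 Proof of Theorem 5

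We use the notation of Section A.4 with $\Gamma=X$, so that $m=10D/K$. We may assume that $m>10T$ and $B\le T$, since otherwise the bound is immediate.

Call $y$ *good* if, at input $y$, the certifier outputs label $1$ on $f_y$ and label $0$ on the zero function, both with radius at least $r$. By Lemma 3, each $y$ is good with probability at least $1/2$. Fix a seed for which at least half of $X^d$ is good.

Let $Q_1(y)$ be the set of boxes that are queried and answered with $1$ in the run on $f_y$ at $y$. These boxes are thin and contain $y$. Let $Q_0(z)$ be the set of boxes queried in the run on the zero function at $z$. Both sets have at most $B$ elements.

**The query sets intersect.** Suppose that $y$ is good and $\ell_p^p(y,z)<r$. We claim that $Q_1(y)\cap Q_0(z)\neq\emptyset$.

Let $f$ be the indicator of $Q_1(y)$. At $y$, the runs on $f$ and $f_y$ are identical. The two certificates at $y$ then imply that $z$ has label $1$ under $f$, and label $0$ under the zero function. If the query sets were disjoint, these two runs at $z$ would be identical, which is a contradiction.

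**There are many walks.** Start from a good point $z_0=y$. For $t=0,\dots,T-1$, let $o_t$ be the first box queried in $Q_0(z_t)$ that belongs to $Q_1(y)$. This box exists, because $\ell_p^p(y,z_t)=tq^{-p}<r$. Choose a pinned coordinate of $o_t$ that has not yet been changed, and move it by one level to obtain $z_{t+1}$. The number of walks $(z_0,\dots,z_T)$ obtained in this way is at least
$$\tfrac12|X|^d(m-T)^T.$$

**Each walk has a short description.** Call a time $t$ *final* if the box $o_t$ does not occur again later in the walk. There are at most $|Q_1(y)|\le B$ final times. We record $z_T$ and the set of final times, and then recover the walk backwards.

- If $t$ is final, we record $z_t$ among the at most $2d$ neighbors of $z_{t+1}$. We also record $o_t$ among the at most $B\le T$ members of $Q_0(z_t)$.
- If $t$ is not final, then $o_t$ is among the boxes already recorded. Consider the coordinates that some recorded box pins at a level different from their level in $z_{t+1}$. The coordinate changed at time $t$ is one of these. All recorded boxes contain $y$, so there are at most $T$ such coordinates, and each is pinned at its level in $y$. Recording which one was changed therefore determines $z_t$.

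There are consequently at most $|X|^d\,2^T\,T^T(2d)^B$ walks. Comparing the two counts gives
$$(2d)^B\ge\frac12\Big(\frac{m-T}{2T}\Big)^T\ge\Big(\frac m{10T}\Big)^T=\Big(\frac D{KT}\Big)^T.$$
Taking logarithms completes the proof. ∎

### A.6 Proof of Theorem 6

For an integer $t=\sum_jb_j2^j$ written in binary, let $\xi(t)=\sum_jb_j2^{-j-1}$. This is the van der Corput sequence. For $s\ge0$, define
$$m_s(t)=\lfloor s\rfloor+\mathbf 1\big[\xi(t)<s-\lfloor s\rfloor\big],\qquad M_s(x,y)=\sum_{x<t\le y}m_s(t).$$
Note that $m_s(t)$ is nondecreasing in $s$.

On an aligned block of $2^j$ integers, $\xi$ visits each dyadic interval of length $2^{-j}$ once. Any $z$ consecutive integers split into aligned blocks, with at most two of each size. Hence
$$|M_s(x,y)-sz|\le2\log_2(2z),\qquad z=y-x\ge1.\tag{6}$$

**Lemma 4.** *Take finitely many pairs $(c,s)$, with $s\ge0$ and $c$ a nonnegative integer, including one pair with $c=0$. Let*
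$$S(x,y)=\min_{(c,s)}\big[c+M_s(x,y)\big].$$
*If $S(0,q)\le B$, then $S$ is the separation count of a list of $B$ partitions into bins.*

*Proof.* Let $F(a,b)=B-S(a,b)$ for $0\le a\le b\le q$, and let $F(a,b)=0$ if $a<0$ or $b>q$. We take the bin $[a,b]$ with multiplicity
$$F(a,b)-F(a-1,b)-F(a,b+1)+F(a-1,b+1).$$
If $a=0$ or $b=q$, this is nonnegative, by the monotonicity of $S$ and the assumption $S(0,q)\le B$. Otherwise, we need
$$S(a,b)+S(a-1,b+1)\le S(a-1,b)+S(a,b+1).$$
Consider the two pairs that attain the minima on the right. Use the one with smaller $s$ to bound $S(a-1,b+1)$, and the other to bound $S(a,b)$. The inequality follows because $m_s(t)$ is monotone in $s$.

By telescoping, exactly $F(x,y)$ of the chosen bins contain $[x,y]$. Since $F(x,x)=B$, Lemma 2 completes the proof. ∎

**Part (a).** We have $G(z)=(B/K)z^p$. Choose $C_p$ large enough that $(1-p)G(z)\ge2\log_2(2z)$ for all $z\ge1$. Let $\Delta=2\log_2(2q)+1$. In Lemma 4, use the pairs $(c,s_c)$ for $c=0,\dots,\lceil N\rceil$, where
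$$s_c=\max_{1\le z\le q}\frac{(G(z)-\Delta-c)_+}{z}.$$
Every pair satisfies $c+s_cz\ge G(z)-\Delta$. By (6), the deficit is at most $\Delta+2\log_2(2q)=4\log_2q+5$.

For soundness, fix $z=y-x\ge1$. The tangent to $G-\Delta$ at $z$ has slope $pG(z)/z$ and intercept $\iota=(1-p)G(z)-\Delta$. Let $c=\max\{0,\lceil\iota\rceil\}$. By concavity, $s_c\le pG(z)/z$. Therefore
$$S(x,y)\le c+pG(z)+2\log_2(2z)\le G(z).$$
The last step uses the choice of $C_p$ if $c=0$, and $c<\iota+1$ otherwise. In particular $S(0,q)\le B$, so Lemma 4 applies.

**Part (b).** Take $M=2^\nu$ with $q/8<M\le q/4$. We study $E(x,y)=G(y-x)-S(x,y)$ on the square
$$\{0,\dots,M-1\}\times\{2M,\dots,3M-1\},$$
and write $\langle\cdot,\cdot\rangle$ for the average of a product over this square. Define the mixed difference
$$\delta F(x,y)=F(x+1,y+1)-F(x+1,y)-F(x,y+1)+F(x,y).$$
The mixed difference of $G(y-x)$ lies between $c_pN/q^2$ and $C_pN/q^2$ throughout the square. The value $\delta S(x,y)$ counts the occurrences of the bin $[x+1,y]$. All these bins contain $M$ and omit $0$, so their total number is at most $S(0,q)\le N$.

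Call a dyadic rectangle *empty* if $\delta S$ vanishes on it. Suppose that an empty rectangle has area $a$ and both sides at least $2$. Its Haar function takes the values $\pm1$ on its four quadrants in a checkerboard pattern, starting with $+1$. The sum of $E$ against this function is a sum of $(a/4)^2$ mixed differences inside the rectangle. It therefore lies between $c_pa^2N/q^2$ and $C_pa^2N/q^2$.

Choose $\ell$ with $2N\le2^\ell<4N$. For each $i$ with $0\le i\le\nu-1$ and $0\le\ell-i\le\nu-1$, divide the square into $2^i$ columns and $2^{\ell-i}$ rows. Since $q^p\le N\le q^{3/2}$, the number of such $i$ is
$$L=\min\{\ell+1,\ 2\nu-1-\ell\}\ge c_p\log q.$$
In each division, at least half of the rectangles are empty. Let $u_i$ be the sum of their Haar functions. Their area is of order $q^2/N$, so $\langle E,u_i\rangle\ge c_p$.

For $i_1<\dots<i_k$, the product $u_{i_1}\cdots u_{i_k}$ is a signed sum of Haar functions of disjoint empty rectangles, whose area is smaller by the factor $2^{i_k-i_1}$. The product thus has mean zero, and its inner product with $E$ is at most $C_p2^{-(i_k-i_1)}$ in absolute value.

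For $0<\theta\le1/2$, let $\Phi=\prod_i(1+\theta u_i)-1$. Since $1+\Phi$ is nonnegative with mean $1$, the mean of $|\Phi|$ is at most $2$. Expanding the product gives
$$2\max|E|\ \ge\ \langle E,\Phi\rangle\ \ge\ c_p\theta L-C_p\theta^2L\sum_{t\ge1}(1+\theta)^{t-1}2^{-t}.$$
A sufficiently small $\theta$, depending only on $p$, proves the claim.

**Part (c).** Here $G(z)=250\sqrt{z/255}$. We apply Lemma 4 to the pairs below. The row $e_s$ bounds $|M_s(x,y)-s(y-x)|$. It can be read off from a single period, since $m_s$ has period $8$ for these slopes.

| $c$ | 0 | 11 | 26 | 37 | 57 | 78 | 95 | 119 |
|---|---|---|---|---|---|---|---|---|
| $s$ | 14 | 4 | 2 | 3/2 | 1 | 3/4 | 5/8 | 1/2 |
| $e_s$ | 0 | 0 | 0 | 1/2 | 0 | 3/4 | 9/8 | 1/2 |

We have $G(z)-sz\le G(1)^2/(4s)<61.3/s$, and every column satisfies $61.3/s+e_s-c<5$. The deficit is therefore less than $5=0.02N$.

For soundness, let $H(z)=\min(c+sz)$, so that $S(x,y)\le H(y-x)+9/8$. On $[2,255]$, the function $H$ is linear between consecutive points of the next table, in which $G$ is rounded down.

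| $z$ | 1 | 2 | 7.5 | 22 | 40 | 84 | 136 | 192 | 255 |
|---|---|---|---|---|---|---|---|---|---|
| $H$ | 14 | 19 | 41 | 70 | 97 | 141 | 180 | 215 | 246.5 |
| $G$ | 15.6 | 22.1 | 42.8 | 73.4 | 99.0 | 143.4 | 182.5 | 216.9 | 250 |

Every column has $H+9/8\le G$. Since $G$ is concave, this inequality holds at every integer $z\in[1,255]$. ∎
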